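\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
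\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A Short Proof of the Upper H\"olderian Implicit Function Theorem]
{A Short Proof of the Upper H\"olderian Implicit Function Theorem, with a Direct Treatment of Ball Constrained Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the upper H\"olderian implicit function theorem of Wang and Hu for generalized equations. After a rescaling of the distance to the reference solution set, Robinson's fixed point mapping satisfies one affine inequality. Solvability, the identification of the unperturbed solutions and the H\"older estimate all follow from that inequality, for every exponent. For exponents below one, the resulting modulus is smaller than the known one and is optimal. The H\"older estimates for ball constrained least squares are also reproved, by an elementary comparison of objective values. The exponent is $\frac13$ in the tangent case and $1$ in all other cases.
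\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimality conditions, variational inequalities and complementarity problems that depend on a parameter $\bp$ can all be written as a generalized equation
\begin{equation}\label{eq:ge}
\bo\in F(\bp,\bx)+\cT(\bx),
\end{equation}
with $F$ single-valued and $\cT$ set-valued. Given a set $\cX_0$ of solutions at $\bp_0$, one asks whether solutions persist near $\cX_0$ when $\bp$ moves, and how far from $\cX_0$ they can be.

For compact convex $\cX_0$, Robinson \cite[Theorem~1]{Robinson} answers both questions when the linearizations of \eqref{eq:ge} have upper Lipschitzian inverses with nonempty convex values. Wang and Hu \cite[Theorem~3.1]{WH} extend his theorem to upper H\"olderian inverses with any exponent $\alpha>0$. We know of no proof of this extension other than theirs. It applies Kakutani's theorem to Robinson's fixed point mapping and makes five separate estimates. One shows that a neighborhood of $\cX_0$ is invariant, two identify the solutions at $\bp_0$, and two give the H\"older bound. The last two rest on three lemmas about scalar inequalities \cite[Lemmas~3.5--3.7]{WH}, which serve to solve relations such as $t\le\lambda(at+\mu)^\alpha$ for $t$.

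The distance estimate alone, without existence, belongs to the perturbation theory of metric subregularity. Drusvyatskiy and Ioffe \cite[Lemma~4.2]{DI} treat, for $\alpha=1$, perturbations bounded by a small multiple of the distance to the solution set. For an isolated solution, Mordukhovich and Ouyang \cite[Section~4]{MO} treat orders $\alpha\ge1$, and Cibulka, Dontchev and Kruger \cite[Sections~2 and~4]{CDK} treat all positive orders. The device in these works is to absorb the perturbation into the left-hand side of an error bound, taking $\alpha$-th roots first where needed. We borrow this device, and we keep Robinson's mapping. Our observation is that, if the root is taken at the outset and the estimate is made for the mapping itself rather than for its fixed points, then the five estimates become one.

The main application in \cite{WH} is the ball constrained linear least squares (Ball-LS) problem, whose solution mapping is
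\begin{equation}\label{eq:S}
\cS(\bA,\bb,R):=\argmin_{\norm{\bx}\le R}\tfrac12\norm{\bA\bx-\bb}^2,\qquad
(\bA,\bb,R)\in\mathbb U:=\R^{m\times n}\times\R^m\times[0,\infty).
\end{equation}
Wang and Hu obtain the exponents $1$, $\frac12$ and $\frac13$ for $\cS$ \cite[Theorem~4.5]{WH}. They combine their implicit function theorem with Lagrangian duality, explicit solution formulae and a multivariate Newton--Puiseux expansion of the multiplier. Their sequel \cite{WH2} studies selections and generalized derivatives. Earlier, Jiang and Li \cite[Section~3.1]{JL} proved that the objective grows with order two or four away from the solution set, using the error bounds of Wang and Pang \cite{WP}. Passing from growth to stability is standard; see \cite[Chapter~4]{BS} and \cite[Theorem~3.4]{MO}. We take this route, and prove the required growth directly in a few lines.

This paper makes two contributions.
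\begin{enumerate}
\item The whole of \cite[Theorem~3.1]{WH} is deduced from the single inequality \eqref{eq:key} (cf.\ Theorem~\ref{thm:main}). Beyond calculus, the proof uses only the projection onto a convex set and Kakutani's theorem, both of which \cite{WH} also uses. For $\alpha<1$, the modulus drops from $(1-2^{-\alpha})^{-1}\lambda$ to the optimal value $(1-\frac\alpha2)^{-\alpha}\lambda$.
\item The Ball-LS theorem is proved without fixed points, multipliers or series expansions (cf.\ Theorem~\ref{thm:ls}). The exponent $\frac12$ improves to $1$, and no localization of $\cS$ is needed.
\end{enumerate}

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:ge} states and proves the implicit function theorem. Section~\ref{sec:ls}, which does not depend on Section~\ref{sec:ge}, treats least squares. Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
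We use the following conventions.
\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_2$ is the spectral norm, and $\cB$ is the closed unit ball.
\item $\dist(\bx,C):=\inf_{\bu\in C}\norm{\bx-\bu}$. If $C$ is nonempty, closed and convex, the infimum is attained at a unique point, the projection of $\bx$, which depends continuously on $\bx$.
\item $\bA^\dag$ is the Moore--Penrose inverse. Thus $\bA^\dag\bb\perp\ker\bA$ and $\bA\bA^\dag\bb-\bb\perp\im\bA$, and $\bA^\dag\bA\be=\be$ whenever $\be\perp\ker\bA$.
\item Neighborhoods of a parameter are taken relative to the parameter set.
\end{itemize}

\subsection{Continuity}\label{sec:cont}
A set-valued mapping $\mathcal F:D\rightrightarrows\R^n$ is \emph{outer semi-continuous} (osc) if its graph is closed in $D\times\R^n$.

\begin{definition}[Upper H\"olderian]
We write $\mathcal F\in\mathcal H_{\bp_0,D}(\alpha;\lambda)$ if
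\[
\mathcal F(\bp)\subseteq\mathcal F(\bp_0)+\lambda\norm{\bp-\bp_0}^\alpha\cB\qquad\text{for all }\bp\in D.
\]
If this holds for some $\lambda>0$ and some neighborhood $D$ of $\bp_0$, then $\mathcal F$ is \emph{locally upper H\"older continuous} at $\bp_0$ with exponent $\alpha$.
\end{definition}

We use twice that continuity is uniform over a compact factor: if $\varphi$ is continuous on $D\times C$ with $C$ compact, and $\varphi(\by_0,\cdot)=0$, then $\varphi(\by,\cdot)\to0$ uniformly on $C$ as $\by\to\by_0$. We also need the following classical result.

\begin{theorem}[Kakutani \cite{Kakutani}]\label{thm:kak}
Let $C\subseteq\R^n$ be nonempty, compact and convex. If $H:C\rightrightarrows C$ has a closed graph and nonempty convex values, then $\bx\in H(\bx)$ for some $\bx\in C$.
\end{theorem}

\section{Upper H\"olderian of Generalized Equations}\label{sec:ge}

The theorem is stated and discussed in Section~\ref{sec:statement}. Its proof consists of a Taylor estimate (Section~\ref{sec:lemma}) and a fixed point argument (Section~\ref{sec:proof}).

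\subsection{The Implicit Function Theorem}\label{sec:statement}

Let $\mathcal K\subseteq\Omega\subseteq\R^n$ with $\mathcal K$ closed and $\Omega$ open, and let $\bp_0\in\Xi\subseteq\R^m$. Let $\cT:\mathcal K\rightrightarrows\R^n$ be osc. Let $F:\Xi\times\Omega\to\R^n$ be differentiable in its second argument, with Jacobian $F_2$, and let $F$ and $F_2$ be continuous on $\Xi\times\Omega$.

Fix a nonempty compact convex set $\cX_0$, write $\cX_\theta:=\cX_0+\theta\cB$, and suppose that $\cX_\gamma\subseteq\mathcal K$ for a given $\gamma>0$. For $\theta\in[0,\gamma]$ and $\bu\in\cX_0$, define
\begin{align*}
\cA_\theta(\bp)&:=\{\bx\in\cX_\theta:\bo\in F(\bp,\bx)+\cT(\bx)\},\\
\cG_\bu(\by)&:=\{\bz\in\cX_\gamma:\by\in F(\bp_0,\bu)+F_2(\bp_0,\bu)(\bz-\bu)+\cT(\bz)\},\\
\mu_\theta(\bp)&:=\max_{\bx\in\cX_\theta}\norm{F(\bp,\bx)-F(\bp_0,\bx)}.
\end{align*}
The localized inverse $\cG_\bu$ of the linearization at $\bu$ is called $\mathcal{IL}_{\bu,\gamma}$ in \cite{WH}.

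\begin{theorem}[Upper H\"olderian Implicit Function Theorem]\label{thm:main}
In this setting, let $\alpha,\eta,\lambda>0$ be such that, for every $\bu\in\cX_0$,
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $\cG_\bu(\bo)=\cX_0$;
\item\label{A2} $\cG_\bu\in\mathcal H_{\bo,\eta\cB}(\alpha;\lambda)$;
\item\label{A3} $\cG_\bu$ has nonempty convex values on $\eta\cB$;
\item\label{A4} in case $\alpha<1$, $\norm{F_2(\bp_0,\bx)-F_2(\bp_0,\bu)}_2\le\frac12\lambda^{-1/\alpha}\norm{\bx-\bu}^{1/\alpha-1}$ for all $\bx\in\cX_\gamma$.
\end{enumerate}
Put $q:=\frac\alpha2$ if $\alpha<1$, and fix any $q\in(0,1)$ if $\alpha\ge1$. Then there is $\bar\delta\in(0,\gamma]$ such that every $\delta\in(0,\bar\delta]$ admits a neighborhood $\cW$ of $\bp_0$ with the following properties.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} On $\cW$, the mapping $\cA_\delta$ is osc and has nonempty values.
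\item\label{R2} $\cA_\delta(\bp_0)=\cX_0$.
\item\label{R3} With $\mu:=\mu_\delta$ if $\alpha<1$ and $\mu:=\mu_0$ if $\alpha\ge1$,
\[
\cA_\delta(\bp)\subseteq\cX_0+(1-q)^{-\alpha}\lambda\,\mu(\bp)^\alpha\cB\qquad\text{for all }\bp\in\cW.
\]
\end{enumerate}
If $\mu_\delta$ is locally upper H\"older continuous at $\bp_0$ with exponent $\beta$, then so is $\cA_\delta$, with exponent $\alpha\beta$.
\end{theorem}

\begin{remark}\label{rmk:main}
\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{WH}, where $\lambda>1$ is assumed as well. For $\alpha<1$, the modulus there is $(1-2^{-\alpha})^{-1}\lambda$, and
\[
(1-\tfrac\alpha2)^{-\alpha}<2<(1-2^{-\alpha})^{-1}.
\]
For $\alpha\ge1$, the modulus there is $2\lambda$, which is the choice $q=1-2^{-1/\alpha}$. A small $q$ gives the modulus $\lambda+\epsilon$ of \cite[Remark~3.2(5)]{WH}.

\item For $\alpha<1$, the modulus in \ref{R3} is optimal. Take $n=m=1$, $p_0=0$, $\cX_0=\{0\}$ and
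\[
\phi(x):=\sgn(x)(|x|/\lambda)^{1/\alpha},\qquad \cT(x):=\{\phi(x)\},\qquad F(p,x):=-p-\tfrac\alpha2\phi(x).
\]
Then $F_2(p,x)=-\frac12\lambda^{-1/\alpha}|x|^{1/\alpha-1}$, and \ref{A1}--\ref{A4} hold with $\eta=1$ and $\gamma=\lambda$. The equation reads $(1-\frac\alpha2)\phi(x)=p$. Its solution has $|x|=(1-\frac\alpha2)^{-\alpha}\lambda|p|^\alpha$, while $\mu_\delta(p)=|p|$.

\item Every proof must use or reprove Theorem~\ref{thm:kak}, since that theorem is a special case of \ref{R1}. Indeed, given $C$ and $H$ as there, identify $C$ with $\cX_0:=C\times\{1\}\subseteq\R^{n+1}$, and let $\cP$ be the projection onto $\cX_0$. Set $\cG(\by):=H(\cP(\by/y_{n+1}))$ if $y_{n+1}>0$, and $\cG(\by):=\cX_0$ otherwise. The hypotheses hold for $\cT:=\cG^{-1}$, $F(p,\bx):=-p\bx$ and $p_0=0$, with $\cG_\bu=\cG$. A solution for $p>0$ satisfies $\bx\in\cG(p\bx)\subseteq\cX_0$, and hence $\bx\in H(\bx)$.
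\end{enumerate}
\end{remark}

\subsection{A Technical Lemma}\label{sec:lemma}

Let $\cP$ be the projection onto $\cX_0$. We measure the distance to $\cX_0$ by
\[
\rho(\bx):=\bigl(\dist(\bx,\cX_0)/\lambda\bigr)^{1/\alpha}.
\]
In this scale, \ref{A1} and \ref{A2} give a bound that is free of $\alpha$ and $\lambda$:
\begin{equation}\label{eq:rho}
\rho(\bz)\le\norm{\by}\qquad\text{whenever }\bu\in\cX_0,\ \norm{\by}\le\eta,\ \bz\in\cG_\bu(\by).
\end{equation}
For $\bx\in\cX_\gamma$, the error of the linearization at $\cP\bx$ is
\[
r(\bp,\bx):=F(\bp_0,\cP\bx)+F_2(\bp_0,\cP\bx)(\bx-\cP\bx)-F(\bp,\bx).
\]

\begin{lemma}[Linearization Error]\label{lem:r}
Under the hypotheses of Theorem~\ref{thm:main}, there are $\bar\delta\in(0,\gamma]$ and a neighborhood $\cV$ of $\bp_0$ such that, for every $\delta\in(0,\bar\delta]$ and with $\mu$ as in \ref{R3},
\[
\norm{r(\bp,\bx)}\le\mu(\bp)+q\rho(\bx)\qquad\text{for all }\bp\in\cV,\ \bx\in\cX_\delta.
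\]
\end{lemma}

\begin{proof}
Write $\bu:=\cP\bx$ and $\bh:=\bx-\bu$, so that $\norm{\bh}=\dist(\bx,\cX_0)\le\delta$. Integrating the derivative of $F(\bp,\cdot)$ along the segment $[\bu,\bx]\subseteq\cX_\delta$ gives
\begin{equation}\label{eq:taylor}
\norm{r(\bp,\bx)}\le\mu_0(\bp)+\norm{\bh}\int_0^1\norm{F_2(\bp,\bu+t\bh)-F_2(\bp_0,\bu)}_2\,dt.
\end{equation}

Let $\alpha\ge1$. As $(\bp,\bh)\to(\bp_0,\bo)$, the integrand tends to $0$ uniformly in $(\bu,t)\in\cX_0\times[0,1]$. Choose $\cV$ and $0<\bar\delta\le\min\{\gamma,\lambda\}$ so that it is at most $q/\lambda$ for $\bp\in\cV$ and $\norm{\bh}\le\bar\delta$. Since $\norm{\bh}/\lambda\le1$, the last term of \eqref{eq:taylor} is then at most $q\norm{\bh}/\lambda\le q\rho(\bx)$.

Let $\alpha<1$, and take $\cV:=\Xi$ and $\bar\delta:=\gamma$. By \eqref{eq:taylor} at $\bp_0$ and \ref{A4},
\[
\norm{r(\bp_0,\bx)}\le\tfrac12\rho(\bx)\int_0^1t^{1/\alpha-1}\,dt=q\rho(\bx).
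\]
It remains to add $\norm{r(\bp,\bx)-r(\bp_0,\bx)}=\norm{F(\bp,\bx)-F(\bp_0,\bx)}\le\mu_\delta(\bp)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{Part I. The key inequality.}
Take $\bar\delta$ and $\cV$ from Lemma~\ref{lem:r}, and decrease $\bar\delta$ so that $\bar\delta\le\lambda\eta^\alpha$. Fix $\delta\in(0,\bar\delta]$ and put $s:=(\delta/\lambda)^{1/\alpha}$. Then $s\le\eta$ and $\cX_\delta=\{\bx:\rho(\bx)\le s\}$. As $F$ is continuous and $\cX_\delta$ is compact, $\mu(\bp)\to0$ when $\bp\to\bp_0$. Hence
\[
\cW:=\{\bp\in\cV:\mu(\bp)\le(1-q)s\}
\]
is a neighborhood of $\bp_0$. For $\bp\in\cW$ and $\bx\in\cX_\delta$, consider Robinson's mapping
\begin{equation}\label{eq:H}
H_\bp(\bx):=\cG_{\cP\bx}(r(\bp,\bx))
=\{\bz\in\cX_\gamma:F_2(\bp_0,\cP\bx)(\bx-\bz)-F(\bp,\bx)\in\cT(\bz)\}.
\end{equation}
By the second expression, its fixed points are exactly the points of $\cA_\delta(\bp)$. Lemma~\ref{lem:r} gives $\norm{r(\bp,\bx)}\le\mu(\bp)+q\rho(\bx)\le s\le\eta$. So $H_\bp(\bx)$ is nonempty and convex by \ref{A3}, and \eqref{eq:rho} yields
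\begin{equation}\label{eq:key}
\boxed{\ \rho(\bz)\le\mu(\bp)+q\rho(\bx)\le s\qquad\text{for all }\bx\in\cX_\delta,\ \bz\in H_\bp(\bx).\ }
\end{equation}

\textbf{Part II. Results \ref{R1}--\ref{R3}.}
Since $\cT$ is osc and $F$, $F_2$, $\cP$ are continuous, the inclusion in \eqref{eq:H} and the inclusion $-F(\bp,\bx)\in\cT(\bx)$ pass to limits. Thus $H_\bp$ has a closed graph and $\cA_\delta$ is osc. By \eqref{eq:key}, $H_\bp$ maps the compact convex set $\cX_\delta$ into itself. Theorem~\ref{thm:kak} gives a fixed point, which proves \ref{R1}.

For any $\bx\in\cA_\delta(\bp)$, we may take $\bz=\bx$ in \eqref{eq:key}. This gives $\rho(\bx)\le\mu(\bp)/(1-q)$, which is \ref{R3}.

At $\bp=\bp_0$, \ref{R3} says that $\cA_\delta(\bp_0)\subseteq\cX_0$. Conversely, every $\bu\in\cX_0$ lies in $\cG_\bu(\bo)$ by \ref{A1}, that is, $\bo\in F(\bp_0,\bu)+\cT(\bu)$. This proves \ref{R2}.

\textbf{Part III. The exponent $\alpha\beta$.}
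If $\mu_\delta(\bp)\le\nu\norm{\bp-\bp_0}^\beta$ near $\bp_0$, then \ref{R2}, \ref{R3} and $\mu\le\mu_\delta$ give the last assertion, with modulus $(1-q)^{-\alpha}\lambda\nu^\alpha$.
\end{proof}

\section{Upper H\"olderian of Least Squares}\label{sec:ls}

For Ball-LS, solutions exist by compactness, so only a distance estimate is needed. Recall that $\bx\in\cB$ minimizes a differentiable convex function $f$ over $\cB$ if and only if it minimizes the linear function $\inner{\nabla f(\bx),\cdot}$ over $\cB$.

\subsection{Linear Perturbations of Ball-LS}
The following result contains \cite[Proposition~4.1]{WH}.

\begin{proposition}\label{prop:tilt}
Let $f(\bx):=\frac12\norm{\bA\bx-\bb}^2$, $\bv:=\bA^\dag\bb$ and
\[
\cR(\bz):=\argmin_{\bx\in\cB}\bigl(f(\bx)-\inner{\bz,\bx}\bigr).
\]
Then $\cR\in\mathcal H_{\bo,\R^n}(\alpha;C)$ for some $C>0$, where $\alpha=\frac13$ if $\norm{\bv}=1$ and $\alpha=1$ otherwise.
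\end{proposition}

\begin{proof}
Let $\bx\in\cR(\bz)$, let $\bu$ be its projection onto the nonempty compact convex set $\cR(\bo)$, and put $d:=\norm{\bx-\bu}$. We may assume that $d>0$. Comparing the perturbed objective at $\bx$ and at $\bu$ gives
\begin{equation}\label{eq:compare}
f(\bx)-f(\bu)\le\norm{\bz}\,d.
\end{equation}
The minimizers of $f$ over $\R^n$ form the affine space $\bv+\ker\bA$, whose point of least norm is $\bv$.

\textbf{Part I. The case $\norm{\bv}>1$.}
This affine space misses $\cB$, so $c:=\min_{\cB}\norm{\nabla f}>0$. With $\bg:=\nabla f(\bu)$, the optimality of $\bu$ means $\bu=-\bg/\norm{\bg}$. Since $\norm{\bx}\le1=\norm{\bu}$, we have $d^2\le2\inner{\bu,\bu-\bx}$. By convexity,
\[
f(\bx)-f(\bu)\ge\inner{\bg,\bx-\bu}=\norm{\bg}\inner{\bu,\bu-\bx}\ge\tfrac c2d^2,
\]
and \eqref{eq:compare} gives $d\le\frac2c\norm{\bz}$.

\textbf{Part II. The case $\norm{\bv}\le1$.}
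Put $a:=(1-\norm{\bv}^2)^{1/2}$ and $\kappa:=\norm{\bA^\dag}_2$. Now $\cR(\bo)=\bv+(a\cB\cap\ker\bA)$. Write $\bx=\bv+\be+\bk$ with $\be\perp\ker\bA$ and $\bk\in\ker\bA$. Then $f(\bx)-f(\bu)=\frac12\norm{\bA\be}^2$ and $\norm{\be}\le\kappa\norm{\bA\be}$. From \eqref{eq:compare} and from expanding $\norm{\bx}^2\le1$, we get respectively
\[
\norm{\be}^2\le2\kappa^2\norm{\bz}\,d
\qquad\text{and}\qquad
\norm{\be}^2+\norm{\bk}^2\le a^2-2\inner{\bv,\be}\le a^2+2\norm{\be}.
\]
If $a=0$, then $d^2=\norm{\be}^2+\norm{\bk}^2\le2\norm{\be}$. Hence $d^4\le8\kappa^2\norm{\bz}d$, that is, $d\le2\kappa^{2/3}\norm{\bz}^{1/3}$.

If $a>0$, then $\norm{\bk}\le a+\norm{\be}/a$, so $\bk$ is within $\norm{\be}/a$ of $a\cB\cap\ker\bA$. Hence $d\le(1+\frac1a)\norm{\be}$, and squaring gives $d\le2(1+\frac1a)^2\kappa^2\norm{\bz}$.
\end{proof}

\begin{remark}
For $\norm{\bv}<1$, the exponent in \cite[Proposition~4.1]{WH} is $\frac12$, and \cite[Remark~4.2]{WH} asserts that upper Lipschitz continuity fails. Proposition~\ref{prop:tilt} shows that it can fail only when $\norm{\bv}=1$, which is the situation of \cite[Example~4.3]{WH}.
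\end{remark}

\subsection{Parametric Ball-LS}
For $\bp=(\bA,\bb,R)\in\mathbb U$, put $\Delta(\bp):=\norm{\bA^\dag\bb}^2-R^2$. We call $R>0$, $\Delta(\bp)=0$ the tangent case: the set of unconstrained minimizers then meets the ball only at one boundary point.

\begin{theorem}[H\"older Exponents of Ball-LS]\label{thm:ls}
The mapping $\cS$ in \eqref{eq:S} has nonempty values. It is locally upper H\"older continuous at every $\bp_0=(\bA_0,\bb_0,R_0)\in\mathbb U$, with exponent
\[
\alpha=\begin{cases}\frac13,&R_0>0\text{ and }\Delta(\bp_0)=0,\\ 1,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
The values are nonempty by compactness. Let $\bp=(\bA,\bb,R)\in\mathbb U$ satisfy $\epsilon:=\norm{\bp-\bp_0}\le1$. If $R_0=0$, then $\cS(\bp_0)=\{\bo\}$ and $\cS(\bp)\subseteq R\cB\subseteq\epsilon\cB$. So assume that $R_0>0$.

Put $f_\bp(\bx):=\frac12\norm{R\bA\bx-\bb}^2$, so that $\cS(\bp)=R\cdot\argmin_\cB f_\bp$. Let $\bx$ minimize $f_\bp$ over $\cB$, and set $\bz:=\nabla f_{\bp_0}(\bx)-\nabla f_\bp(\bx)$. Since $\nabla f_\bp(\bx)$ is a polynomial in $(\bp,\bx)$, we have $\norm{\bz}\le L\epsilon$ with $L$ depending only on $\bp_0$. The convex functions $f_\bp$ and $f_{\bp_0}-\inner{\bz,\cdot}$ have the same gradient at $\bx$, so $\bx$ also minimizes the latter over $\cB$.

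Apply Proposition~\ref{prop:tilt} to $(R_0\bA_0,\bb_0)$, for which $\norm{\bv}=\norm{\bA_0^\dag\bb_0}/R_0$. It gives $\bu$ with $R_0\bu\in\cS(\bp_0)$ and $\norm{\bx-\bu}\le C(L\epsilon)^\alpha$. Therefore
\[
\norm{R\bx-R_0\bu}\le|R-R_0|+R_0\norm{\bx-\bu}\le(1+R_0CL^\alpha)\,\epsilon^\alpha.\qedhere
\]
\end{proof}

In particular, for every $\delta>0$, the localization $\cS(\bp)\cap(\cS(\bp_0)+\delta\cB)$ equals $\cS(\bp)$ for $\bp$ near $\bp_0$. So Theorem~\ref{thm:ls} contains \cite[Theorem~4.5]{WH}.

\begin{example}
We adapt \cite[Example~4.3]{WH}, which concerns linear perturbations, to show that $\frac13$ cannot be raised in Theorem~\ref{thm:ls}. For small $\theta\ge0$, let
\[
\nu:=\frac1{\cos\theta}-1,\qquad t:=\nu\sin\theta,\qquad
\bA_\theta:=\diag(1,t),\qquad \bb_\theta:=(1,1+t\sin\theta)^\tp,
\]
and $\bp_\theta:=(\bA_\theta,\bb_\theta,1)$. The unit vector $\bx_\theta:=(\cos\theta,\sin\theta)^\tp$ satisfies $\bA_\theta^\tp(\bA_\theta\bx_\theta-\bb_\theta)=-\nu\bx_\theta$, so it lies in $\cS(\bp_\theta)$. Moreover, $\cS(\bp_0)=\{\bx_0\}$. As $\theta\downarrow0$, we have $\norm{\bx_\theta-\bx_0}\sim\theta$ and $\norm{\bp_\theta-\bp_0}\sim\theta^3/2$.
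\end{example}

\subsection{Separable Nonlinear Least Squares}
Composition now gives \cite[Proposition~4.6]{WH}, with the improved values of $\alpha$.

\begin{proposition}
Let the matrix-valued mapping $G$ be locally upper H\"older continuous at $\by_0$ with exponent $\beta\in(0,1]$, and let $\alpha$ be the exponent of Theorem~\ref{thm:ls} at $\bp_0:=(G(\by_0),\bb_0,R_0)\in\mathbb U$. Then $(\by,\bb,R)\mapsto\cS(G(\by),\bb,R)$ is locally upper H\"older continuous at $\xi_0:=(\by_0,\bb_0,R_0)$ with exponent $\alpha\beta$.
\end{proposition}

\begin{proof}
Since $\beta\le1$, there is $L>0$ with $\norm{(G(\by),\bb,R)-\bp_0}\le L\norm{\xi-\xi_0}^\beta$ for all $\xi=(\by,\bb,R)$ near $\xi_0$. Insert this bound into Theorem~\ref{thm:ls}.
\end{proof}

\section{Conclusion}\label{sec:con}

In the scale $\rho$, the H\"olderian implicit function theorem reduces to the affine inequality \eqref{eq:key}. Applied on $\cX_\delta$, this inequality gives the invariance needed for existence. Applied at a fixed point, it gives the H\"older bound, and hence the solution set at $\bp_0$. The cases $\alpha<1$ and $\alpha\ge1$ differ only in the Taylor estimate of Lemma~\ref{lem:r}.

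For Ball-LS, the exponent $\frac13$ arises because the ball meets a tangent affine space to second order. The objective then grows at least like $d^4$, while a linear perturbation gains at most $\norm{\bz}d$.

\end{document}
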